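# A Few Chosen Neighbors Suffice for Planning in Open and Typed Multiagent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In an open multiagent system, a planning agent must predict which of its $N$ neighbors are present and what they will do. Eck et al. (2020) proposed modeling a few neighbors and extrapolating to the rest. A random poll recovers proportions, but it can fail badly when outcomes depend on exact counts, such as whether enough firefighters reach a fire. We show that the proposal works in every anonymous environment, with no continuity assumption, if the neighbors are properly chosen and weighted. Our main theorem concerns any sum of independent random vectors in $\{0,1\}^d$. One can draw $n$ of the summands, and replicate each an integer number of times, so that the expectation of any given bounded function of the sum changes by $\tilde O(\sqrt{d^3/n})$, whatever the number of summands. Regret bounds independent of $N$ follow. For typed neighbors with individual departure and return rates, one selection of size polynomial in the horizon serves all environments and policies. Lower bounds show that the rate in $n$ is optimal up to logarithms and that polynomial dependence on $d$ is necessary.

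## Introduction

A robot fighting a wildfire depends on peers that come and go as they spend and recharge their suppressant. This is **agent openness** (Chandrasekaran et al. 2016). To evaluate a plan, the robot simulates the presence and actions of each peer, so every simulated trajectory grows more expensive with the size of the team.

Eck et al. (2020) borrowed a remedy from survey sampling: model a random sample of the neighbors and extrapolate. They asked how many neighbors to model, which ones, and at what regret. Their sample size controls the error in action proportions, but their regret bound also carries the number of possible action counts, which grows with $N$. Later subsampling methods attain error $\tilde O(1/\sqrt n)$ from $n$ agents. They assume that rewards are averages over agents (Anand, Karmarkar, and Qu 2025), or that rewards and transitions are Lipschitz in the proportions (Anand et al. 2026). Both assumptions exclude the sharp thresholds of the wildfire problem.

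In this paper, we remove such assumptions. The agent examines its neighbors' models once and selects a small weighted *panel*. It then plans as if the population consisted of independent copies of the panel members. The required panel size depends on the dimension of the neighbors' behavior and not on their number. We assume nothing about variances, mixing, or how the environment responds to counts.

Our results are theoretical. We establish (*i*) a margin of error for arbitrary bounded functions of the population's random behavior, (*ii*) the resulting regret bounds, (*iii*) a linear-time variant for threshold dynamics, and (*iv*) lower bounds that account for each parameter in the guarantees.

## Background

### Individual Planning Framework

A subject agent acts for $H$ steps among $N$ neighbors in an environment with a finite state set $S$. Its policy $\pi$ maps its past actions and observations to an action.

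The *mental model* of neighbor $j$ consists of a private random seed and a rule. Seeds are independent across neighbors. At step $t$, the rule maps the seed and the states $s_1,\dots,s_t$ to a move, which is either absence or one of $m$ frame-action pairs. This covers the Nested-MDP models of the I-POMDP-Lite (Hoang and Low 2013), together with the internal presence variables of Eck et al. As in their analysis, we take the models as given and study the error caused by extrapolation.

### Frame-Action Anonymity

The *configuration* $C_t\in\mathbb N^m$ counts the neighbors choosing each frame-action pair at step $t$. Under anonymity (Sonu, Chen, and Doshi 2017), the law of the next state, observation, and reward depends only on $s_t$, the subject's action, and $C_t$. We allow this dependence to be arbitrary. Returns are scaled to lie in $[0,1]$.

## Many-Agent Planning under Openness

### Challenges of Extrapolation

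Suppose that half of the neighbors are present with probability $1/4$, the others with probability $3/4$, and that a fire needs $N/2$ of them. It is put out with probability near $1/2$. A uniform poll of $n$ neighbors misjudges the expected attendance by about $N/\sqrt n$, while the attendance fluctuates by only about $\sqrt N$. For $1\ll n\ll N$, the extrapolated probability is therefore typically near 0 or 1.

Matching means and covariances repairs this example but not the general problem. An environment may also respond to parities, to small counts, or to a rarely present neighbor.

### Selectively Modeling Neighbors

**Extrapolating from a panel.** A *panel* is a vector $w\in\mathbb N^N$ with $\sum_jw_j=N$. Its *size* is the number of nonzero entries. The extrapolated system contains $w_j$ independent copies of model $j$, and $V_w(\pi)$ is the expected return of $\pi$ in it. The true system is $w=\mathbf 1$.

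**Definition 1.** The population has *dimension at most $d$* if there are vectors $X_j\in\{0,1\}^d$, each a function of neighbor $j$'s seed, with the following property. For every environment and policy, the conditional law of the states, configurations, and subject's experience, given the vectors of all copies, depends only on their sum, in the same way for every panel.

**Proposition 1 (Dimension of open populations).**

- (a) Every population has dimension at most $mH|S|^H$.
- (b) If the move at step $t$ depends only on the seed and $s_t$, the dimension is at most $mH|S|$.
- (c) Call the population *typed* if each neighbor follows one of $T$ rules and its seed consists of $D$ sequences of $H$ independent coin flips. Each sequence has a bias that may be individual to the neighbor. Then the dimension is at most $T(H+1)^D$, and the $X_j$ can be standard basis vectors.

*Proof.* For (a) and (b), let $X_j$ list the indicators of $j$'s move at every step and for every state history, or every current state. The sum lists the configuration in every contingency. For (c), let $X_j$ indicate the rule and the number of heads in each sequence. Given these, each sequence is uniformly arranged, whatever its bias. By anonymity, only the histogram of these labels matters. $\square$

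Case (b) allows state-based policies with any presence process that ignores the environment, however correlated over time. Case (c) allows presence to depend on past actions. With $D=2$, it covers firefighters who each have their own rates of spending and recharging suppressant.

**How many neighbors to model?** Let $Z_w$ be the sum of $w_j$ independent copies of each $X_j$. Throughout, $K,K_1,K_2$ are absolute constants, logarithms are natural, and $\varepsilon,\delta\in(0,1/2]$.

**Theorem 1 (Number of modeled neighbors).** *Let $X_1,\dots,X_N$ be any independent random vectors in $\{0,1\}^d$. For $n\ge1$, put*
$$v=\frac{K\,d^3\log(2d)\log^5(2n)}{n}.$$
*There is a random panel $w$ of size at most $n$, with $\mathbb Ew=\mathbf 1$, such that the following holds for every $f:\mathbb Z^d\to[0,1]$. Writing $F(w)=\mathbb E[f(Z_w)\mid w]$,*
$$|\mathbb EF(w)-F(\mathbf 1)|\le v, \tag{1}$$
*and with probability at least $1-\delta$,*
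$$|F(w)-F(\mathbf 1)|\le\sqrt{v\log(2/\delta)}. \tag{2}$$

The proof is in Appendix A. The panel is drawn without knowledge of $f$. Thus a poll's $n^{-1/2}$ margin of error extends, up to logarithms and a factor depending on $d$, from proportions to every bounded function of the population's random total.

For basis vectors, one panel serves all functions at once (proof in Appendix B).

**Corollary 1 (Error bound on the whole distribution).** *If every $X_j$ takes standard basis vectors as values, some panel of size $\mathrm{poly}(d/\varepsilon)$ satisfies $d_{\rm TV}(Z_w,Z_{\mathbf 1})\le\varepsilon$.*

**Regret bounds.** The regret of $\hat\pi$ relative to a policy class $\Pi$ is $\sup_{\pi\in\Pi}V_{\mathbf 1}(\pi)-V_{\mathbf 1}(\hat\pi)$. The notation $\tilde O$ hides logarithms of its argument and no dependence on $N$.

**Theorem 2 (Regret bound).** *Consider a population of dimension at most $d$ in any anonymous environment.*

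- (a) *For a finite class $\Pi$, a panel of size $\tilde O(d^3\log(|\Pi|/\delta)/\varepsilon^2)$, drawn once, suffices. With probability at least $1-\delta$, every maximizer of $V_w$ over $\Pi$ has regret at most $\varepsilon$ relative to $\Pi$.*
- (b) *If the panel is redrawn for each simulated trajectory, size $\tilde O(d^3/\varepsilon)$ suffices. Every maximizer of $\mathbb E_wV_w$ has regret at most $\varepsilon$ relative to all policies.*
- (c) *A typed population has a single panel of size $\mathrm{poly}(T(H+1)^D/\varepsilon)$ such that, in every environment, every maximizer of $V_w$ has regret at most $\varepsilon$ relative to all policies. For any population, the same holds with size $\mathrm{poly}(2^d/\varepsilon)$.*

The proof is in Appendix C. The typed bound is also independent of the numbers of states and observations.

**Which neighbors to explicitly model?** Every large panel contains two disjoint groups of copies whose contributions are almost indistinguishable once the rest of the population is added. We discard one group and double the other, choosing by a fair coin.

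At panel size $\ell$, we find groups that differ by only $\tilde O(d^2/\ell)$ in total variation. The power of $\ell$ is essential. The coin makes errors add in squares, and the more immediate estimate $\ell^{-1/2}$ would give a divergent sum.

## Many-Agent MCTS with a Panel

Algorithm 1 provides a simulator for Monte Carlo tree search (Silver and Veness 2010) when the mental models have finitely many internal states. A particle records how many copies of each panel member are in each internal state.

> **Algorithm 1**
>
> **SelectPanel**($n$)
> 1. Set $w\leftarrow\mathbf 1$.
> 2. While $w$ has size above $n$, find the vector $\chi$ of Lemma 5 and replace $w$ by $w+\chi$ or $w-\chi$, with equal probability.
>
> **SampleConfiguration**(state, particle)
> 1. For each panel member and internal state, divide its copies among moves and next internal states with one multinomial draw.
> 2. Return the total count of each move and the updated particle.

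The number of multinomial draws per step does not depend on $N$. Given the laws of the $X_j$, exhaustive search implements SelectPanel in $N^{O(d\log 2d)}$ real operations. Indeed, the measures in Appendix A have $N^{O(d)}$ atoms, and each search there has $N^{O(d\log 2d)}$ candidates.

Threshold dynamics permit much faster selection if the simulator may add a correction to the counts. Call $f:\mathbb R^d\to[0,1]$ a *$b$-threshold function* if it depends only on comparisons of each coordinate with at most $b$ fixed numbers. In cases (a) and (b) of Proposition 1, expected returns have this form whenever the environment reads each count through $b$ fixed thresholds.

**Theorem 3 (Linear-time selection).** *From the means $\mathbb EX_j$, one can compute in $O(Nd)$ operations random weights $w\in\mathbb N^N$ (of any total), an offset $c(w)$, and the law of an independent Gaussian vector $\Gamma$, with the following properties. The expected number of nonzero weights is $O(d^6b^4\varepsilon^{-6}\log(2/\delta))$. For each $b$-threshold function $f$, with probability at least $1-\delta$,*
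$$\big|\mathbb E[f(Z_w+c(w)+\Gamma)\mid w]-\mathbb Ef(Z_{\mathbf 1})\big|\le\varepsilon .$$

The proof, in Appendix D, adapts the difference estimator of survey sampling (Särndal, Swensson, and Wretman 1992).

Our selection method has several precedents. Balanced sampling moves weights by a martingale while preserving linear totals (Deville and Tillé 2004), and spectral sparsifiers also preserve quantities linear in the weights (Batson, Spielman, and Srivastava 2012). Here the weights are exponents in a convolution. For deterministic vectors, a sparse integer representation of the sum is given by Eisenbrand and Shmonin (2006), whose pigeonhole exchange we extend to distributions. Sums of Bernoulli variables can be approximated using few distinct parameters (Diakonikolas, Kane, and Stewart 2016). Sums of random basis vectors are close to a discretized Gaussian plus a short sum (Daskalakis, Kamath, and Tzamos 2015). These last two results do not select among the given summands, and the latter treats $\{0,1\}^d$ as $2^d$ categories. We know of no earlier bound for arbitrary summands and functions that is polynomial in $d$ and independent of $N$.

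## Lower Bounds

**Setups.** Both setups have $N=2^k$ neighbors indexed by $x\in\{0,1\}^k$, and horizon $k+1$.

In *Setup 1*, neighbor $x$ is present for steps $1,\dots,k$ with probability $1/N$, and is otherwise absent. When present, it attends fire $x_t$ at step $t$. The dimension is at most $2k$.

In *Setup 2*, the states $s_1,\dots,s_k$ are fair bits. Neighbor $x$ waits until the first $t$ with $s_t\ne x_t$, spends its suppressant, and leaves. Any neighbor that remains fights at step $k+1$. The dimension is at most $N$.

**Results.**

**Proposition 2.**

- (a) In Setup 1, for any random panel of size at most $n\le N/2$, some $f$ has $|F(w)-F(\mathbf 1)|\ge 1/(16\sqrt n)$ with probability at least $3/16$.
- (b) In Setup 1, there is an environment in which every policy optimal for a fixed panel of size $n$ has regret at least $(1-n/N)/9$.
- (c) In Setup 2, there is an environment with two policies in which panels of size below $N/2$, fixed or redrawn, give regret $1/2$.

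*Proof.* In Setup 1, let $E$ be the event that exactly one copy is present. Under any panel, $E$ has probability $p=(1-1/N)^{N-1}\ge1/e$. Given $E$, the visitor is a copy of $x$ with probability $w_x/N$.

(a) Take independent random signs $\xi_x$, and let $f$ indicate that $E$ holds and the visitor has sign $+1$. With $a_x=(w_x-1)/N$, the error is $\frac p2|\sum_x\xi_xa_x|$. Also $\|a\|_2^2\ge1/n-1/N\ge1/(2n)$. The Paley–Zygmund inequality gives $|\sum_x\xi_xa_x|\ge\|a\|_2/2$ with probability at least $3/16$. Averaging over $w$, some fixed choice of signs proves the claim.

(b) At each step the subject sees the visitor's fire if $E$ holds, and a fair bit otherwise. At the end it either takes $1/4$ or places a bet that pays 1 if $E$ holds. In the true system, the observed string is uniform and independent of $E$, so betting is always optimal. Under the panel, a string with $w_x=0$ has positive probability and rules out $E$, so an optimal policy declines to bet on it. The true loss is at least $(1-n/N)(1/e-1/4)$.

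(c) The subject observes nothing. It either takes $1/2$ or joins the last fight, which pays 1 if a neighbor also joins. In the true system one neighbor always remains. Under a panel of size $n$, a copy remains with probability $n/N<1/2$, so the planner takes $1/2$. $\square$

Taking $k=\lceil\log_2n\rceil+1$ in (a) shows that the rate in (2) is optimal up to logarithms. Part (b) shows that Theorem 2(a) must depend on $\Pi$, and that the general bound in Theorem 2(c) must be exponential in $d$. Redrawing the panel thus gives an exponential saving. Part (c) shows that size $\Omega(d)$ is necessary, and that unrestricted action-dependent presence can force size exponential in $H$.

There is also a computational obstacle to running SelectPanel in time polynomial in both $N$ and $d$. Take a random matrix $A\in\mathbb Z_q^{r\times N}$ with $N=r^4$ and $q=r^{10}$. Let $X_j$ be the binary expansion of column $j$, and let $f$ indicate the true sum. For large $r$, Theorem 1 yields $w\ne\mathbf 1$ with $A(w-\mathbf 1)=0 \bmod q$ and $\|w-\mathbf 1\|_1\le2N$. This solves the short integer solution problem (Ajtai 1996), which is believed to be hard.

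## Concluding Remarks

A number of modeled neighbors independent of the population size suffices for near-optimal planning, however sharply the environment responds to action counts. The cost is a preliminary computation over all the models, which is polynomial for fixed dimension and linear in the threshold variant. We have not evaluated the method empirically, and our constants are too large for teams of a few dozen agents. The best exponent of $d$ in the panel size lies between 1 and 3 and remains open.

## A. Proof for Theorem 1

**Strategy.** We set aside four background groups, each of which hides the randomness of most panel members (Lemma 3). A counting argument finds two groups that remain close after repeated doubling (Lemma 4). A small difference nearly doubles when the groups double, so their original difference must be much smaller still (Lemma 5).

Controlling translations by entropy follows Kaimanovich and Vershik (1983) and Benjamini et al. (2015). The doubling argument is inspired by Gleason's lemmas for Hilbert's fifth problem (see Tao 2014).

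**Notation.** Products of measures are convolutions, and $\|\cdot\|$ is the $\ell^1$ norm, so $\|ab\|\le\|a\|\|b\|$. The point mass at $y$ is $[y]$, and multiplying by it preserves norms. Shannon entropy is $h$.

Let $X_j$ have law $\mu_j$, mean $p_j$, and covariance $\Sigma_j$. For $u\in\mathbb N^N$, write
$$\mu^u=\prod_j\mu_j^{u_j},\qquad\Sigma_u=\sum_ju_j\Sigma_j,\qquad L(u)=\tfrac12\log\det(I+\Sigma_u).$$
The vector $w_J$ equals $w$ on $J$ and zero elsewhere.

**Lemma 1 (Entropy and covariance).**

- (a) If $Y$ is finitely supported in $\mathbb Z^d$ and $\mathbb E(Y-c)(Y-c)^\top\preceq A$ for some $c$, then $h(Y)\le\frac12\log\det(I+A)+2d$.
- (b) Every atom of $\mu^u$ has mass at most $(5d)^de^{-L(u)}$. Hence $h(\mu^u)\ge L(u)-d\log(5d)$.

**Proof.** (a) Add to $Y$ an independent uniform point of the unit cube. The result has differential entropy $h(Y)$ and covariance at most $A+I/12$. Apply the Gaussian maximum-entropy bound and $\frac12\log(2\pi e)<2$.

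(b) We use the method of Esseen (1966). Let $X_j'$ be an independent copy of $X_j$, and let $\|\theta\|_\infty\le1/d$. Since $\cos t\le1-t^2/4$ for $|t|\le1$,
$$|\mathbb Ee^{i\theta\cdot X_j}|^2=\mathbb E\cos\big(\theta\cdot(X_j-X_j')\big)\le e^{-\theta^\top\Sigma_j\theta/2}.$$
Let $\Theta$ have independent coordinates with the symmetric triangular density on $[-1/d,1/d]$. Its density is at most $d^d$, and $\|\Theta\|_2\le1$. Its characteristic function is nonnegative and equals 1 at zero. So for $Y\sim\mu^u$,
$$\Pr(Y=y)\le\mathbb Ee^{i\Theta\cdot(Y-y)}\le\mathbb Ee^{-\Theta^\top\Sigma_u\Theta/4}\le d^de^{1/4}\int_{\mathbb R^d}e^{-\theta^\top(I+\Sigma_u)\theta/4}\,d\theta .$$
The integral is $(4\pi)^{d/2}e^{-L(u)}$, and $e^{1/4}\sqrt{4\pi}<5$. $\square$

For finitely supported probability measures, define $\lambda_R(\nu)=h(\nu R)-h(R)$.

**Lemma 2 (Visibility against a background).**
$$\lambda_R(\nu)\le\lambda_R(\nu\nu')\le\lambda_R(\nu)+\lambda_R(\nu'),\qquad\mathbb E_{y\sim\nu}\|([y]-\nu)R\|^2\le2\lambda_R(\nu).$$

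**Proof.** Let $Y,Y',W$ be independent with laws $\nu,\nu',R$. Then $\lambda_R(\nu)=I(Y;Y+W)$, and
$$\lambda_R(\nu\nu')-\lambda_R(\nu)=I(Y';Y'+W+Y).$$
By data processing, this lies between 0 and $I(Y';Y'+W)$. Finally, $I(Y;Y+W)=\mathbb E_y\mathrm{KL}([y]R\,\Vert\,\nu R)$, so Pinsker's inequality gives the last claim. $\square$

For Lemmas 3–5, fix a panel $w$ of size $\ell\ge2$ and set
$$g=\lceil K_1d\log(2d)\log\ell\rceil,\qquad\eta=\frac{48d\log\ell}{\ell},\qquad\lambda=4g\eta,\qquad k=\lceil\log_2\ell\rceil .$$
Assume $\ell\ge4g$. The constant $K_1$ is large, so in particular $g\ge8d$ and $\ell\ge32d$.

**Lemma 3 (Four backgrounds).** The support of $w$ has a partition $J_1,J_2,J_3,J_4,J$ with $|J|\ge\ell/2$ such that the measures $R_i=\mu^{w_{J_i}}$ satisfy $\lambda_{R_i}(\mu_j^{w_j})\le\eta$ for all $j\in J$ and $i\le4$.

**Proof.** We build the $J_i$ in turn, each of size at most $\ell/8$. Let $P$ be the set of indices in the support not yet used.

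By Cauchy–Binet, $\det(I+\sum_{j\in P}t_jw_j\Sigma_j)$ is a polynomial in $t$ with nonnegative coefficients and degree at most $d$. Each monomial uses at most $d$ indices, so
$$\det(I+\Sigma_{w_P})\le\sum_{B\subseteq P,\ |B|=d}\det(I+\Sigma_{w_B}).$$
Some $B$ therefore has $L(w_B)\ge L(w_P)-\frac d2\log\ell$. By Lemma 1,
$$h(\mu^{w_P})-h(\mu^{w_B})\le\tfrac d2\log\ell+2d+d\log(5d)\le3d\log\ell .$$

Starting from $B$, keep adding any index of $P$ that raises the entropy by more than $\eta$. The entropy never exceeds $h(\mu^{w_P})$, so there are at most $\ell/16$ additions. The final set $J_i$ has size at most $d+\ell/16\le\ell/8$, and every remaining index satisfies the claim. $\square$

**Lemma 4 (Two groups that are close at all scales).** There are a set $U\subseteq J$ with $|U|\le2g$ and integer vectors $0\le u,u'\le b:=w_U$ with equal totals such that:

- $u_j-u_j'=w_j$ for at least $g/8$ indices of $U$, and $u_j-u_j'=-w_j$ for at least $g/8$ indices of $U$;
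- for all $i\le4$ and $M\in\{1,2,4,\dots,2^{k-1}\}$,
$$\|(\mu^{M(b+u)}-\mu^{M(b+u')})R_i\|\le8\sqrt{M\lambda}. \tag{3}$$

**Proof.** *Many groups with nearly equal means.* For $j\in J$, let $z_j=w_j(1,p_j)\in\mathbb R^{d+1}$. Choose $B\subseteq J$ indexing a basis of their span with maximum volume, that is, a barycentric spanner (Awerbuch and Kleinberg 2008). Then $|B|\le d+1$, and Cramer's rule gives $z_j=\sum_{r\in B}c_{jr}z_r$ with $|c_{jr}|\le1$. Choose $G\subseteq J\setminus B$ of size $g$, and let $U=G\cup B$.

By Hoeffding's inequality, a Hamming ball of radius $g/4$ contains at most a fraction $e^{-g/8}$ of $\{0,1\}^G$. So there are at least $e^{g/8}$ words $\sigma$ at pairwise distance above $g/4$. Put $c_r(\sigma)=\sum_{j\in G}\sigma_jc_{jr}\in[-g,g]$. Classify the words by their number of ones and by $(\lfloor c_r(\sigma)\rfloor)_{r\in B}$. There are at most $(2g+1)^{d+2}\le\ell^{d+2}$ classes, so the largest class $\mathcal W$ satisfies
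$$\log|\mathcal W|\ge g/8-(d+2)\log\ell. \tag{4}$$

For $\sigma\in\mathcal W$, define $\hat u_j=\sigma_jw_j$ on $G$ and $\hat u_r=(1+\lfloor c_r(\sigma)\rfloor-c_r(\sigma))w_r$ on $B$. Then $0\le\hat u\le b$, and
$$\sum_{j\in U}\hat u_j(1,p_j)=\sum_{r\in B}(1+\lfloor c_r(\sigma)\rfloor)z_r$$
is the same for all $\sigma\in\mathcal W$. Its first coordinate is an integer. We can therefore round the entries on $B$ up or down, preserving the total, to obtain an integer vector $0\le u(\sigma)\le b$.

Let $\nu_\sigma=\mu^{b+u(\sigma)}$. Its covariance lies between $\Sigma_b$ and $2\Sigma_b$. Its mean $e_\sigma$ satisfies $\|e_\sigma-\bar e\|_\infty\le d+1$ for a common vector $\bar e$. Any two words of $\mathcal W$ give vectors with equal totals that satisfy the first claim, because the words are far apart and have equally many ones.

*Common centers.* By Lemmas 2 and 3,
$$\lambda_{R_i}(\mu^{Ma})\le M\lambda\quad\text{for all integer vectors }0\le a\le2b. \tag{5}$$
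Call $y$ a *center* of $\nu_\sigma^M$ if $\sum_{i\le4}\|([y]-\nu_\sigma^M)R_i\|^2\le16M\lambda$. By Lemma 2 and Markov's inequality, a sample from $\nu_\sigma^M$ is a center with probability at least $1/2$. If two distinct words share a center at every scale $M$, then (3) follows by the triangle inequality.

Suppose that no two do. Draw $\sigma$ uniformly from $\mathcal W$. Given $\sigma$, draw $Y_0,\dots,Y_{k-1}$ independently, with $Y_t$ from $\nu_\sigma^{2^t}$ conditioned on being a center. By our supposition, $Y=(Y_0,\dots,Y_{k-1})$ determines $\sigma$. Hence
$$\log|\mathcal W|=I(\sigma;Y)=h(Y)-\sum_th(Y_t\mid\sigma).$$

Conditioning on being a center at most doubles each probability. So Lemma 1(b) gives
$$h(Y_t\mid\sigma)\ge L(2^tb)-d\log(5d)-\log2 .$$
For the same reason, $Y_t-2^te_\sigma$ has second-moment matrix at most $4\cdot2^t\Sigma_b$.

The terms involving $e_\sigma$ cancel in $Y_t-2Y_{t-1}$. Using $(x+y)(x+y)^\top\preceq2xx^\top+2yy^\top$, this difference has second-moment matrix at most $24\cdot2^t\Sigma_b$. Likewise, $Y_0-\bar e$ has second-moment matrix at most $8\Sigma_b+8d^3I$. Lemma 1(a) now gives
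$$h(Y)\le h(Y_0)+\sum_{t=1}^{k-1}h(Y_t-2Y_{t-1})\le\sum_{t=0}^{k-1}\Big(L(2^tb)+\tfrac d2\log(24d^3)+2d\Big).$$
The terms $L(2^tb)$, which may grow with $N$, cancel. We are left with $\log|\mathcal W|\le K_2kd\log(2d)$, where $K_2$ does not depend on $K_1$. This contradicts (4) when $K_1$ is large. $\square$

**Lemma 5 (Exchange).** There is $\chi\in\mathbb Z^N$ such that $w+\chi$ and $w-\chi$ are panels of size at most $\ell-g/8$, and
$$\|\mu^{w\pm\chi}-\mu^w\|\le\Delta,\qquad\|\mu^{w+\chi}+\mu^{w-\chi}-2\mu^w\|\le\Delta^2,$$
where $\Delta=2/\ell+77k\lambda=O(gd\log^2\ell/\ell)$.

**Proof.** Take $\chi=u-u'$ from Lemma 4. Then $|\chi|\le w$ and $\sum_j\chi_j=0$, and either sign removes at least $g/8$ members.

Let $\chi^+$ and $\chi^-$ be the positive and negative parts of $\chi$. Put
$$\alpha=\mu^{\chi^+},\qquad\beta=\mu^{\chi^-},\qquad\kappa=\mu^{b+\min(u,u')},\qquad\psi_M=\alpha^M-\beta^M .$$
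Inequality (3) says that $\|\kappa^M\psi_MR_i\|\le8\sqrt{M\lambda}$. By (5) and Lemma 2, some $x$ has $\|([x]-\kappa^M)R_i\|\le\sqrt{2M\lambda}$. Since $\|\psi_M\|\le2$,
$$\|\psi_MR_i\|=\|[x]\psi_MR_i\|\le(8+2\sqrt2)\sqrt{M\lambda}\le11\sqrt{M\lambda}. \tag{6}$$

Similarly, choose $y$ with $\|(\alpha^M-[y])R_2\|\le\sqrt{2M\lambda}$. The identity $\psi_{2M}=\psi_M(2\alpha^M-\psi_M)$ rearranges to
$$2[y]\psi_M=\psi_{2M}-\psi_M\big(2(\alpha^M-[y])-\psi_M\big).$$
Multiply by $R_1R_2$, and in the last product attach $R_1$ to the first factor and $R_2$ to the second. With $a_M=\|\psi_MR_1R_2\|$, inequality (6) gives
$$2a_M\le a_{2M}+11(2\sqrt2+11)M\lambda,\qquad\text{so}\qquad\frac{a_M}M\le\frac{a_{2M}}{2M}+77\lambda .$$
Sum over $M=1,2,\dots,2^{k-1}$, and use $a_{2^k}\le2$ and $2^k\ge\ell$. This yields $\|(\alpha-\beta)R_1R_2\|\le\Delta$. The same argument gives $\|(\alpha-\beta)R_3R_4\|\le\Delta$.

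Finally, $\chi$ is supported outside the backgrounds. Hence $\mu^w=\alpha\beta Q$, where $Q$ is $R_1R_2R_3R_4$ times a probability measure. Then $\mu^{w+\chi}=\alpha^2Q$ and $\mu^{w-\chi}=\beta^2Q$. The first differences are $\alpha(\alpha-\beta)Q$ and $-\beta(\alpha-\beta)Q$, each of norm at most $\Delta$. The second difference is $(\alpha-\beta)^2Q$, whose norm is at most
$$\|(\alpha-\beta)R_1R_2\|\,\|(\alpha-\beta)R_3R_4\|\le\Delta^2.\qquad\square$$

**Proof of Theorem 1.** If $v\ge1$, give weight $N$ to one uniformly chosen neighbor. Otherwise, for large $K$, the condition $\ell\ge4g$ holds at every size $\ell>n$, and we run SelectPanel. It stops within $N$ steps. The weights form a martingale, so $\mathbb Ew=\mathbf 1$.

Consider the steps that start at a size $\ell\in(2^an,2^{a+1}n]$. Each removes at least $g/8$ members, so their values of $g$ sum to at most $8\cdot2^{a+1}n$. Their values of $\Delta^2$ therefore sum to
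$$O\!\left(\frac{d^3\log(2d)\log^5(2^{a+1}n)}{2^an}\right).$$
Summing over $a\ge0$ gives $\sum\Delta^2\le v$ on every run, for large $K$.

Let $\xi=\pm1$ be the coin at a step. The change in $F$ is $\xi A+B$, where
$$A=\tfrac12\big(F(w+\chi)-F(w-\chi)\big),\qquad B=\tfrac12\big(F(w+\chi)+F(w-\chi)-2F(w)\big).$$
Both are determined before the coin is tossed. A signed measure of total mass zero integrates $f$ to at most half its norm in absolute value. So Lemma 5 gives $|A|\le\Delta/2$ and $|B|\le\Delta^2/4$.

The terms $\xi A$ have mean zero and $\sum|B|\le v/4$, which proves (1). Also $\sum A^2\le v/4$ on every run. Since $\exp(\theta\sum\xi A-\frac{\theta^2}2\sum A^2)$ is a supermartingale for each real $\theta$,
$$\Pr\Big(\big|\textstyle\sum\xi A\big|\ge x\Big)\le2e^{-2x^2/v}.$$
With probability at least $1-\delta$, the total change is thus at most $v/4+\sqrt{v\log(2/\delta)/2}\le\sqrt{v\log(2/\delta)}$. This proves (2). $\square$

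## B. Proof for Corollary 1

We use Theorem 3 of Daskalakis, Kamath, and Tzamos (2015). It gives an algorithm that takes $M=\mathrm{poly}(d/\varepsilon)$ samples of any sum of $N$ independent random basis vectors of $\mathbb R^d$, with $M$ independent of $N$. With probability at least $9/10$, it outputs a distribution within total variation distance $\varepsilon/2$ of the law of that sum.

Let $f(z_1,\dots,z_M)$ be the probability that, on these samples, the output is within $\varepsilon/2$ of the law of $Z_{\mathbf 1}$. Apply Theorem 1 to the vectors in $\{0,1\}^{dM}$ formed by concatenating $M$ independent copies of each $X_j$. For a panel $w$, their sum consists of $M$ independent samples of $Z_w$.

We have $F(\mathbf 1)\ge9/10$. Choose $n=\mathrm{poly}(dM)$ so that $v\le1/10$. By (2) with $\delta=1/2$, some panel of size at most $n$ has $F(w)\ge1/2$.

The vector $Z_w$ is also a sum of $N$ independent basis vectors. On its samples, the output is within $\varepsilon/2$ of the law of $Z_w$ with probability at least $9/10$, and within $\varepsilon/2$ of the law of $Z_{\mathbf 1}$ with probability at least $1/2$. Some output is close to both, and the triangle inequality finishes the proof. $\square$

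## C. Proof for Theorem 2

By Definition 1, $V_w(\pi)=\mathbb Ef_\pi(Z_w)$ for a function $f_\pi:\mathbb Z^d\to[0,1]$ that does not depend on $w$. If all values in a policy class are estimated within $\varepsilon/2$, any maximizer of the estimates has regret at most $\varepsilon$.

For (a), apply (2) with failure probability $\delta/|\Pi|$ and take a union bound. It suffices that $v\log(2|\Pi|/\delta)\le\varepsilon^2/4$.

For (b), inequality (1) holds for every $f_\pi$, so $v\le\varepsilon/2$ suffices.

For (c), apply Corollary 1 with accuracy $\varepsilon/2$ to the vectors of Proposition 1(c). Total variation bounds the error for every environment and policy. For a general population, first encode each $X_j$ as a basis vector in dimension $2^d$. $\square$

## D. Proof for Theorem 3

Here measures live on $\mathbb R^d$, and $\|a\|=|a|(\mathbb R^d)$. Put $q_{ji}=p_{ji}(1-p_{ji})$, $q_i=\sum_jq_{ji}$, and $\rho=\varepsilon/(60db)$. Call coordinate $i$ *wide* if $q_i\ge\rho^{-2}$, and *narrow* otherwise.

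Let $c_{ji}=p_{ji}$ in wide coordinates, and let $c_{ji}$ be an integer nearest to $p_{ji}$ in narrow ones. Let $\nu_j$ be the law of $X_j-c_j$. Let $R$ be the centered Gaussian law with independent coordinates, of variance $\rho^2q_i$ if wide and 0 if narrow. Take $\Gamma\sim R^2$ and $c(w)=\sum_j(1-w_j)c_j$. Then $Z_w+c(w)+\Gamma$ has law $[\sum_jc_j]\,\nu^wR^2$. Write $F(w)$ for the expectation of $f$ under this law.

*Smoothing.* By Lemma 1(b) in one dimension, a wide coordinate of $Z_{\mathbf 1}$ has atoms of mass at most $5/\sqrt{q_i}$. Adding $\Gamma_i$ changes a given comparison with probability at most $5(2\mathbb E|\Gamma_i|+1)/\sqrt{q_i}\le20\rho$. Hence $|F(\mathbf 1)-\mathbb Ef(Z_{\mathbf 1})|\le\varepsilon/3$.

*Scores.* We claim that
$$\|(\nu_j-[0])R\|\le\ell_j:=4\rho^{-2}\sum_{i:\,q_i>0}q_{ji}/q_i .$$
Setting the narrow coordinates to zero changes $\nu_j$ in norm by at most $2\sum_{\rm narrow}\min(p_{ji},1-p_{ji})\le4\sum_{\rm narrow}q_{ji}$. The remaining vector has mean zero. The second derivative of a standard Gaussian density in a unit direction has $L^1$ norm at most 2, so Taylor's formula bounds the remaining contribution by $\sum_{\rm wide}q_{ji}/(\rho^2q_i)$. Narrow coordinates have $\rho^2q_i<1$, so the claim follows. Also $\sum_j\ell_j\le\Lambda:=4d/\rho^2$.

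*Sampling.* Let $\tau=\varepsilon^2/(36\Lambda\log(2/\delta))$. If $\ell_j=0$, then $\nu_j=[0]$, and we set $w_j=0$. Otherwise put $k_j=\max(1,\lfloor\tau/\ell_j\rfloor)$, and independently set $w_j=k_j$ with probability $1/k_j$ and $w_j=0$ otherwise. The expected number of nonzero weights is at most $2\Lambda/\tau$, which is the stated bound.

Only indices with $k_j>1$ cause error, and these have $k_j\ell_j\le\tau$. For them,
$$\mathbb E\nu_j^{w_j}-\nu_j=\frac1{k_j}\sum_{t=0}^{k_j-1}(\nu_j^t-[0])(\nu_j-[0]).$$
After multiplication by $R^2$, this has norm at most $k_j\ell_j^2\le\tau\ell_j$. Replacing one factor at a time gives $|\mathbb EF(w)-F(\mathbf 1)|\le\tau\Lambda\le\varepsilon/3$.

Switching $w_j$ between 0 and $k_j$ changes $F$ by at most $k_j\ell_j$. The martingale that reveals the weights one at a time therefore has increments at most $\tau$ in absolute value, and total conditional variance at most $\sum_{k_j>1}k_j\ell_j^2\le\tau\Lambda$. Freedman's (1975) inequality gives
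$$\Pr\big(|F(w)-\mathbb EF(w)|\ge\varepsilon/3\big)\le2\exp\!\left(-\frac{\varepsilon^2/9}{2(\tau\Lambda+\tau\varepsilon/3)}\right)\le\delta .$$
The three errors sum to at most $\varepsilon$. $\square$
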